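# When Is Robust Regulation Simple? A Converse for Multidimensional Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator chooses a nonlinear subsidy to maximize worst-case welfare, without knowing how marginal external benefits vary with consumption preferences. Kang (2026) gives informational benchmarks under which a uniform subsidy, a quantity floor, or a two-tier subsidy is optimal. This paper asks what other information makes regulation simple. Types have at least two dimensions and a positive density, the average marginal benefit is known, and the ambiguity set is otherwise arbitrary. If a family of schedules with finitely many degrees of freedom contains an exact optimum for every utility function and production cost, then the regulator's information is equivalent to information about the marginal distribution of the externality alone. One degree of freedom suffices if and only if her information is equivalent to knowing the mean and support bounds. Under negative selection with bounded support, either a two-tier subsidy is always optimal or no finite number of degrees of freedom suffices. A positive-dependence condition on types decides which.

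*JEL classification:* D81, D82, H23, L51

*Keywords:* externalities, robustness, simplicity, multidimensional screening, selection

## 1 Introduction

Corrective policies are usually described by a few numbers. A fuel tax is a rate, a schooling requirement is a minimum, and a capped rebate is a rate together with a threshold. Legislation often fixes the form of the policy and leaves an agency to fit the numbers to the market.

When individuals generate different externalities, standard theory gives little reason to expect that a few numbers are enough. Kang (2026) shows that a concern for robustness can supply one. His regulator knows the average marginal external benefit but has limited information about *selection*, the dependence of that benefit on preferences. If she knows that selection is positive, she uses a uniform subsidy. If selection is negative or unknown, she uses a quantity floor. If it is unknown and marginal benefits have known bounds, she uses a two-tier subsidy. In each case, demand affects at most one number in the optimal policy.

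These are a handful of the things a regulator might know. She might instead have an imperfect estimate of selection, or a bound on a covariance, or evidence that the externality comes from a particular group. Does each kind of information have a simple instrument of its own?

This paper studies that question for all ambiguity sets with a known mean, when types have at least two dimensions. I define the *complexity* of the regulator's information as the fewest degrees of freedom that a family of schedules needs in order to contain an optimum for every utility function and production cost. Two kinds of information are *equivalent* if they give every monotone allocation the same worst-case benefit.

The first main result shows that information of finite complexity is equivalent to information that says nothing about selection. The regulator must behave as if she knew something about the marginal distribution of the externality and considered every dependence on preferences possible. Kang's directional benchmarks pass this test. Knowing that selection is positive is equivalent to knowing that the externality is homogeneous, and knowing that it is negative is equivalent to knowing only the mean.

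The argument runs as follows. If information about selection cannot be dispensed with, then there is a group within which the regulator prefers unequal consumption to equal consumption with the same average. Suppose that the members of this group have nearly the same preferences. To spread them over several quantities, the subsidy must leave them nearly indifferent, so it must trace out their utility function. With two dimensions of heterogeneity, arbitrarily many quantities can be brought into use in this way. The schedule then needs as many degrees of freedom as the utility function has.

The second main result identifies all information of complexity zero or one. Complexity is zero exactly when the information is equivalent to a homogeneous externality. It is one exactly when the information is equivalent to knowing the mean and nondegenerate support bounds, where the upper bound may be infinite. So whenever one adjustable number suffices, one of Kang's instruments suffices.

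These results have several consequences. They determine when the two-tier subsidy remains optimal under negative selection with bounded support, a case that Kang treats only asymptotically when types are multidimensional. They also show that putting any positive weight on a nonconstant estimate of selection makes each of his three main benchmarks infinitely complex.

### 1.1 Related Literature

The comparison of prices and quantities goes back to Weitzman (1974), and hybrid instruments to Roberts and Spence (1976). Diamond (1973) studies corrective pricing with heterogeneous externalities, and Kaplow and Shavell (2002) make the case for nonlinear taxes. I take from Kang (2026) both the model and the optimality of the instruments above. The contribution here is necessity.

Work on robust mechanism design typically fixes the designer's information and derives a simple optimum (e.g., Carroll, 2015, 2017). Walton and Carroll (2022) give general conditions under which linear contracts are robustly optimal. Che and Zhong (2025) show that certain features of a selling mechanism are necessary for optimality under given ambiguity sets. The present paper starts from the existence of a simple instrument, of unspecified form, and recovers the information. My measure of simplicity is in the spirit of the pseudo-dimension used by Morgenstern and Roughgarden (2015).

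The closest mathematical results concern risk measures. Embrechts, Mao, Wang, and Wang (2021) show, under continuity and translation conditions, that mixtures of the mean and expected shortfall are the only coherent risk measures obtained by minimizing an expected loss over one parameter. The same functionals appear in Theorem 2. Frongillo and Kash (2021) count the parameters needed to elicit such minimized losses. Both papers begin with a functional of a distribution. Here neither dependence on the distribution alone nor an expected-loss representation is assumed, and Theorem 1 derives the former from the screening problem.

Two tools also have precedents. Lemma 2 is a counterpart of Cherny and Grigoriev's (2007) theorem that dilatation monotone risk measures are law invariant, and it yields a representation like Kusuoka's (2001). It needs a separate proof because only monotone allocations can be used, and only adjacent quantities can be pooled. The contraction property of projections in the proof of Theorem 2 is familiar from work on the convex order (Gozlan and Juillet, 2020).

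## 2 Framework

This section recalls the model and defines the complexity of the regulator's information.

### 2.1 Model

A unit mass of agents have types $\theta\in\Theta=[0,1]^d$, where $d\ge2$. Types are ordered coordinatewise, and their distribution $F$ has a positive density. I write $\mathbf E$ for expectation under $F$ and $|\theta|=\sum_i\theta_i$. An *upper set* is a set whose indicator is nondecreasing.

Each agent consumes a quantity $x\in[0,1]$. Utility $u(x,\theta)$ is jointly continuous and twice continuously differentiable in $x$, with $u_x>0$, $u_{xx}<0$, and strict increasing differences. Marginal cost is $c>0$. An *economy* is a net utility function $v=u-cx$ of this form. The distribution $F$ is fixed throughout, while $u$ and $c$ vary.

A *schedule* is a subsidy $S:[0,1]\to\mathbb R\cup\{-\infty\}$ that is finite somewhere; the value $-\infty$ prohibits a quantity. It *implements* $q$ if $q(\theta)$ maximizes $v(\cdot,\theta)+S$ for every $\theta$. Implementable allocations belong to the set $\mathcal Q$ of nondecreasing functions from $\Theta$ to $[0,1]$. Allocations that agree almost everywhere are identified. By Helly's theorem, every sequence in $\mathcal Q$ has an almost everywhere convergent subsequence.

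Let $m(\theta)$ be the conditional mean of the marginal external benefit $\xi\ge0$. Let $\mathcal M_0$ be the set of all $m\ge0$ with $\mathbf E[m]=\mu$, where $\mu>0$. The regulator's information is an arbitrary nonempty set $\mathcal M\subseteq\mathcal M_0$. She solves

$$
\max_{q\text{ implementable}}\ \mathbf E[v(q(\theta),\theta)]+B(q),\qquad\text{where }B(q)=\inf_{m\in\mathcal M}\mathbf E[mq]. \tag{P}
$$

A schedule is *optimal* if it implements a solution. Two sets are *equivalent* if they induce the same $B$ on $\mathcal Q$.

The functional $B$ is defined on all bounded measurable functions. It is concave and monotone, and $B(\beta+\sigma q)=\mu\beta+\sigma B(q)$ for $\sigma\ge0$. As an infimum of continuous functionals, it is upper semicontinuous under bounded almost everywhere convergence.

An optimal schedule always exists. Along a subsequence of any maximizing sequence, allocations converge almost everywhere and normalized indirect utilities, which are equicontinuous, converge uniformly to some $\mathcal U$. The schedule $S(x)=\min_\theta[\mathcal U(\theta)-v(x,\theta)]$ implements the limit allocation.

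To count the parameters of a family of schedules, I ask how many payoffs it can move independently. A *test consumer* is a continuous, concave, piecewise-linear function $\tau$ on a closed interval $J\subseteq[0,1]$, possibly a single point. His payoff is $V(S,\tau)=\sup_{x\in J}[\tau(x)+S(x)]$.

**Definition 1.** A family $\mathcal S$ of schedules has *at most $k$ degrees of freedom* if, for any test consumers $\tau_0,\dots,\tau_{k+1}$, the vectors

$$
\big(V(S,\tau_j)-V(S,\tau_0)\big)_{j=1}^{k+1}
$$

form a nowhere dense subset of $\mathbb R^{k+1}$. Here $S$ ranges over the members of $\mathcal S$ that make all these payoffs finite. A family is *sufficient* if it contains an optimal schedule for every economy. The *complexity* $\kappa(\mathcal M)$ is the least $k$ such that some sufficient family has at most $k$ degrees of freedom, or $\infty$ if there is no such $k$.

Next, I describe information that concerns only the marginal distribution of $\xi$. A *ranking* is a nondecreasing function $p:\Theta\to[0,1]$ that is uniformly distributed. Every $q\in\mathcal Q$ equals $q^\uparrow(p)$ for some ranking $p$, where $q^\uparrow$ is its quantile function: rank types by $q$ and break ties by $|\theta|$.

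Represent a distribution of $\xi$ by the nonincreasing function $g$ on $[0,1]$ that has this distribution. The Hardy–Littlewood inequality states that, however $\xi$ depends on $\theta$,

$$
\mathbf E[\xi q]\ge\int_0^1 g\,q^\uparrow, \tag{1}
$$

with equality when $\xi=g(p)$ and $q=q^\uparrow(p)$.

**Definition 2.** The set $\mathcal M$ is *selection-free* if there is a set $\mathcal G$ of nonnegative, nonincreasing functions on $[0,1]$, each with mean $\mu$, such that

$$
B(q)=\inf_{g\in\mathcal G}\int_0^1 g\,q^\uparrow\qquad\text{for every }q\in\mathcal Q. \tag{2}
$$

By (1), this says that $\mathcal M$ is equivalent to knowing only that the distribution of $\xi$ lies in $\mathcal G$.

### 2.2 Discussion of Assumptions

**Counting parameters.** A count of parameters needs some regularity, since a single real number can encode an entire schedule. Definition 1 covers the usual parametric families. Suppose that $S_a$ is indexed by $a\in\mathbb R^k$ and that $\{(a,x,s):s\le S_a(x)\}$ is semialgebraic. Then the payoff vectors form a semialgebraic set of dimension at most $k$, which is nowhere dense in $\mathbb R^{k+1}$ (van den Dries, 1998). This allows any fixed number of brackets, floors, ceilings, notches, and polynomial pieces of fixed degree.

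**Information about demand.** The regulator knows the economy when she picks a schedule. The family from which she picks may depend on $F$ and $\mathcal M$, but not on $u$ or $c$. Kang's instruments are sufficient in exactly this sense.

**Dimension of types.** The assumption $d\ge2$ allows demand curves to cross. Section 3.3 shows that it cannot be dropped.

## 3 Main Results

I first show that finite complexity requires selection-free information, and then characterize complexity zero and one.

### 3.1 Finitely Many Parameters

**Theorem 1.** *Let $d\ge2$. If $\kappa(\mathcal M)<\infty$, then $\mathcal M$ is selection-free.*

Theorem 1 gives two tests for simplicity. First, the worst-case benefit must depend only on the distribution of consumption. Second, it can never exceed $\mu\mathbf E[q]$, because $g$ and $q^\uparrow$ in (2) are oppositely ordered. For example, a regulator who knows that the covariance between $\xi$ and $\theta_1$ is at least some $\varepsilon>0$ fails the second test, whatever else she knows.

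The proof uses two lemmas, which are proven in Appendix A. The first allows me to work with preferences that have kinks and ties.

**Lemma 1.** *Let $v(x,\theta)=\int_0^x w(y,\theta)\,\mathrm dy$, where $w$ is bounded, nonincreasing in $y$, and nondecreasing in $\theta$. Suppose that $q^*\in\mathcal Q$, that $\Gamma$ is continuous, and that $q^*(\theta)$ maximizes $v(\cdot,\theta)+\Gamma$ for every $\theta$. For each $\eta>0$, there is an economy $\tilde v$ with $\mathbf E\sup_x|\tilde v-v|<\eta$ in which the value of (P) exceeds $\mathbf E[v(q^*,\theta)]+B(q^*)-\eta$.*

For the second, say that *pooling never hurts* if the following holds. Whenever $q\in\mathcal Q$, $0\le a<b\le1$, and $C=\{a\le q\le b\}$ has positive mass, replacing $q$ on $C$ by $\mathbf E[q\mid C]$ does not lower $B$.

**Lemma 2.** *If pooling never hurts, then (2) holds for a set $\mathcal G$ whose members are bounded.*

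**Proof of Theorem 1.** By Lemma 2, it suffices to show that $\kappa(\mathcal M)=\infty$ if pooling hurts. Suppose that it hurts at $z\in\mathcal Q$ on $C=\{a\le z\le b\}$. Fix a sufficient family $\mathcal S$ and an integer $N\ge1$.

*Step 1: An auxiliary problem.* For $t\in[a,b]$, let $z^t$ equal $t$ on $C$ and $z$ elsewhere. Let $\bar t=\mathbf E[z\mid C]\in(a,b)$. The concave function $t\mapsto B(z^t)$ has a supergradient $\gamma F(C)$ at $\bar t$, so

$$
B(z)-\gamma\mathbf E[z]>B(z^{\bar t})-\gamma\mathbf E[z^{\bar t}]\ge B(z^t)-\gamma\mathbf E[z^t]\qquad\text{for all }t\in[a,b].
$$

Set $\Gamma_0(x)=\gamma x+\varepsilon x^2$ and $H(q)=B(q)-\mathbf E[\Gamma_0(q)]$. For small $\varepsilon>0$, $H(z)>\max_tH(z^t)$.

Consider maximizing $H$ over $\mathcal K=\{q\in\mathcal Q:z^a\le q\le z^b\}$. On any nonempty closed convex subset of $\mathcal K$, a maximizer $q$ exists. By strong concavity, it satisfies

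$$
H(q)-H(q')\ge\varepsilon\,\mathbf E[(q-q')^2]\qquad\text{for every feasible }q'. \tag{3}
$$

The maximizer $q^0$ over $\mathcal K$ is not constant on $C$, since $z$ beats every $z^t$.

*Step 2: Incomparable types.* Choose $y$ strictly between the essential infimum and supremum of $q^0$ on $C$, with $F(q^0=y)=0$. Let $C^-=C\cap\{q^0<y\}$ and $C^+=C\cap\{q^0>y\}$.

I claim that, for some coordinate $i$ and number $t$, both $C^-\cap\{\theta_i\ge t\}$ and $C^+\cap\{\theta_i<t\}$ have positive mass. Otherwise, there is a point $\hat\theta$ such that almost every type in $C^-$ is strictly below $\hat\theta$ in every coordinate, and almost every type in $C^+$ is strictly above it. The box between one type of each kind lies in $C$, because $z$ is nondecreasing. A part of this box with positive mass has $\theta_1<\hat\theta_1$ and $\theta_2>\hat\theta_2$, a contradiction.

Define the upper set $W=\{z\ge a\}\cap\{\theta_i\ge t\}$. For $y^-,y^+$ close to $y$ with $a<y^-<y<y^+<b$, the allocation $q=q^0$ satisfies

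$$
F\big(W\cap\{q<y^-\}\big)>0\quad\text{and}\quad F\big((C\setminus W)\cap\{q>y^+\}\big)>0. \tag{4}
$$

Property (4) survives small changes of $q$ in $L^2$.

*Step 3: Bringing many quantities into use.* I add constraints

$$
q\ge y_j\ \text{ on }W_j,\qquad j=0,\dots,N, \tag{5}
$$

with distinct $y_j\in(y^-,y^+)$ and upper sets $W_j\subseteq W$. They are chosen so that the maximizer still satisfies (4) and each constraint is *essential*, meaning that deleting it strictly raises the maximum.

Suppose that some constraints have been chosen with these properties. Let $q$ be the maximizer, and let $q^{(j)}$ be the maximizer when constraint $j$ is deleted. Pick a new level $y'\in(y^-,y^+)$ with $F(q=y')=0$, and let $W'=W\cap\{|\theta|\ge s\}$. By (4) and continuity in $s$, the mass $\delta=F(W'\cap\{q<y'\})$ can be made any sufficiently small positive number. Add the constraint $q\ge y'$ on $W'$.

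The new constraint is essential because it excludes the unique maximizer $q$. Let $L_0$ be a Lipschitz constant of $\Gamma_0$. Replacing $q$ by $\max\{q,y'\mathbf 1_{W'}\}$ restores feasibility and, since $B$ is monotone, lowers $H$ by at most $L_0\delta$. By (3), the new maximizer therefore satisfies (4) when $\delta$ is small.

For an old constraint $j$ and $\lambda\in(0,1)$, consider the allocation

$$
\max\{q+\lambda(q^{(j)}-q),\ y'\mathbf 1_{W'}\}.
$$

It lies in $\mathcal K$ and meets every constraint other than $j$. Its value is at least

$$
H(q)+\lambda\big[H(q^{(j)})-H(q)\big]-L_0\big[\delta+\lambda F(y'\le q\le y'+\lambda)\big].
$$

Choosing first $\lambda$ and then $\delta$ small makes this exceed $H(q)$ for every old $j$. The old constraints thus remain essential, which completes the induction.

Now fix the constraints (5), and replace $\Gamma_0$ in the definition of $H$ by any $\Gamma$ in a small $C^2$ neighborhood of $\Gamma_0$. Each such $\Gamma$ is strictly convex. The maximum values move by at most $\sup|\Gamma-\Gamma_0|$, and by (3) the maximizer moves little in $L^2$. Hence the constraints remain essential, and the unique maximizer $q^*$ satisfies (4). Moreover,

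$$
\operatorname*{ess\,inf}_{W_j}q^*=y_j\qquad\text{for every }j. \tag{6}
$$

Otherwise, a small step toward the maximizer without constraint $j$ would be a feasible improvement.

*Step 4: Optimal schedules reveal $\Gamma$.* Let $l=\max\{z^a,y_0\mathbf 1_{W_0},\dots,y_N\mathbf 1_{W_N}\}$ and $r=z^b$. Take a version of $q^*$ with $l\le q^*\le r$ everywhere, and define

$$
v_n(x,\theta)=-\Gamma(x)-n\operatorname{dist}\big(x,[l(\theta),r(\theta)]\big).
$$

Up to a function of $\theta$ alone, which affects no choice and which I ignore, $v_n$ meets the conditions of Lemma 1. Apply that lemma with $\eta=2^{-n}$. The approximation errors are summable, so $\sup_x|\tilde v_n-v_n|\to0$ for almost every type.

Let $S_n\in\mathcal S$ be optimal for $\tilde v_n$, with optimal allocation $q_n$. Then

$$
H(q_n)-n\,\mathbf E\big[\operatorname{dist}(q_n,[l,r])\big]\ge H(q^*)-2^{1-n}.
$$

Every limit point of $(q_n)$ thus lies between $l$ and $r$ and, by upper semicontinuity, maximizes $H$ there. Passing to a subsequence, $q_n\to q^*$ almost everywhere. Below I use only types for which both convergences hold.

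By (4), there is a type $\theta^*\in C\setminus W$ with $q^*(\theta^*)>y^+$. For this type, $[l,r]=[a,b]$. Put $x_n=q_n(\theta^*)$, which exceeds $y^+$ for large $n$, and let

$$
K_n=S_n(x_n)-\Gamma(x_n)-n(x_n-b)_+.
$$

Since $\theta^*$ chooses $x_n$,

$$
S_n(x)-\Gamma(x)\le K_n+o(1)\qquad\text{uniformly in }x\in[a,b]. \tag{7}
$$

Any other $\theta\in C$ has $l(\theta)<y^+$ and $r(\theta)=b$, and could also have chosen $x_n$. Therefore

$$
S_n(q_n(\theta))-\Gamma(q_n(\theta))\ge K_n-o(1). \tag{8}
$$

Take the test consumers $\tau_j(x)=-L|x-y_j|$ on $[y^-,y^+]$, where $L$ is a Lipschitz constant for every $\Gamma$ in the neighborhood. By (7), $\limsup_n[V(S_n,\tau_j)-K_n]\le\Gamma(y_j)$. By (6), there are types with $q^*(\theta)$ arbitrarily close to $y_j$. They belong to $C$, because $q^*=z\notin[a,b]$ outside $C$. Applying (8) to them gives the matching lower bound. Hence

$$
V(S_n,\tau_j)-V(S_n,\tau_0)\to\Gamma(y_j)-\Gamma(y_0),\qquad j=1,\dots,N.
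$$

The test consumers do not depend on $\Gamma$. As $\Gamma$ varies, these limits fill an open subset of $\mathbb R^N$, so $\mathcal S$ cannot have at most $N-1$ degrees of freedom. Since $\mathcal S$ and $N$ were arbitrary, $\kappa(\mathcal M)=\infty$. ∎

### 3.2 One Parameter

For $0\le\underline\xi\le\mu\le\overline\xi\le\infty$, let $\mathcal M_0(\underline\xi,\overline\xi)$ be the set of $m\in\mathcal M_0$ with $\underline\xi\le m\le\overline\xi$. Kang (2026, Proposition 3 and Supplemental Appendix A) shows that, with this information, every economy has an optimal schedule of the form

$$
S_y(x)=\underline\xi x-(\overline\xi-\underline\xi)(y-x)_+,\qquad y\in[0,1], \tag{9}
$$

where $\infty\cdot0=0$. For finite $\overline\xi$, this is a two-tier subsidy. For $\overline\xi=\infty$, it is a floor at $y$ combined with a uniform subsidy $\underline\xi$.

**Theorem 2.** *Let $d\ge2$.*

*(a) $\kappa(\mathcal M)=0$ if and only if $\mathcal M$ is equivalent to $\{\mu\}$. In this case, the uniform subsidy $\mu$ is optimal in every economy.*

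*(b) $\kappa(\mathcal M)=1$ if and only if $\mathcal M$ is equivalent to $\mathcal M_0(\underline\xi,\overline\xi)$ for some $0\le\underline\xi<\mu<\overline\xi\le\infty$. In this case, the family (9) is sufficient.*

Theorem 2 assumes no form for the instrument. The form comes from a symmetry. Because the externality is linear in consumption, shifting or stretching demand shifts or stretches the optimal marginal subsidy. These operations use two parameters unless the marginal subsidy is constant or has a single step. The location of a step then takes up the one available parameter, so the rates on either side cannot vary.

To formalize this, suppose that (2) holds, and write $\hat B(\psi)=\inf_{g\in\mathcal G}\int g\psi$ for bounded nondecreasing $\psi$ on $[0,1]$. Call continuous functions $(\varphi,g)$ on $[0,1]$ a *saddle pair* if:

- $\varphi$ is nondecreasing, $g$ is nonincreasing, and $\varphi-g$ is strictly increasing; and
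- $\int g\psi\ge\hat B(\psi)$ for every bounded nondecreasing $\psi$, with equality at $\psi=\varphi$.

The next lemma, proven in Appendix A, shows that every saddle pair appears in every sufficient family.

**Lemma 3.** *Let $(\varphi,g)$ be a saddle pair, and let $X=\beta+\sigma\varphi$ take values in $[0,1]$, where $\sigma>0$. Every sufficient family contains a schedule $S$ with the following properties.*

*(a) For some constant $K$, $S(X(s))=K+\int_0^s g\,\mathrm dX$ for all $s\in(0,1)$.*

*(b) Let $\gamma=g(s)\in(g(1),g(0))$. If $J\subseteq[0,1]$ is an interval containing $X(s)$ with length less than $\sigma\min\{g(0)-\gamma,\gamma-g(1)\}$, then $X(s)$ maximizes $S(x)-\gamma x$ on $J$.*

**Proof of Theorem 2.** If $\mathcal M$ is equivalent to $\{\mu\}$, then the subsidy $\mu x$ is always optimal and $\kappa=0$. If $\mathcal M$ is equivalent to $\mathcal M_0(\underline\xi,\overline\xi)$, then (9) gives $\kappa\le1$. When $\underline\xi<\mu<\overline\xi$, this set is not equivalent to $\{\mu\}$. It therefore remains to assume that $\kappa(\mathcal M)\le1$ and that $\mathcal M$ is not equivalent to $\{\mu\}$, and to show that $\kappa(\mathcal M)=1$ and $\mathcal M$ has the form in (b).

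By the proof of Theorem 1, (2) holds for a set $\mathcal G$ of bounded functions. Some member is nonconstant. Let $\underline\xi$ be the infimum of their essential infima and $\overline\xi$ the supremum of their essential suprema, so that $\underline\xi<\mu<\overline\xi$.

Let $\mathcal N$ be the closed convex hull in $L^2[0,1]$ of all functions that have the same distribution as a member of $\mathcal G$. Its members take values in $[\underline\xi,\overline\xi]$ and have mean $\mu$. By (1), $\hat B(\psi)=\inf_{g\in\mathcal N}\int g\psi$.

*Step 1: Constructing saddle pairs.* Given a continuous, strictly increasing $\zeta$ on $[0,1]$, let $g$ be the projection of $-\zeta$ onto $\mathcal N$, and let $\varphi=\zeta+g$. Then

$$
\int(\tilde g-g)\varphi\ge0\qquad\text{for every }\tilde g\in\mathcal N. \tag{10}
$$

Let $\tilde g$ be $g$ with its values exchanged between $[s,s+\delta]$ and $[s',s'+\delta]$. Dividing (10) by $\delta$ and letting $\delta\to0$ gives $[g(s')-g(s)][\varphi(s')-\varphi(s)]\le0$ at all $L^2$ Lebesgue points of $g$. For $s<s'$, this means

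$$
0\le g(s)-g(s')\le\zeta(s')-\zeta(s). \tag{11}
$$

Thus $g$ and $\varphi$ have continuous monotone versions, and by (10) they form a saddle pair. Also, $g$ is not constant. If it were, $\varphi$ would be strictly increasing, and any nonconstant $\tilde g\in\mathcal G$ would violate (10).

*Step 2: The marginal subsidy has a single step.* Define the convex function

$$
\Phi(\gamma)=\max_s\Big\{\int_0^sg\,\mathrm d\varphi-\gamma\varphi(s)\Big\}.
$$

The maximum is attained at every $s$ with $g(s)=\gamma$, so $-\varphi(s)$ is a subgradient of $\Phi$ at $g(s)$.

Fix $(\beta,\sigma)$ such that $X$ takes values in $(0,1)$. For distinct $\gamma_j=g(s_j)\in(g(1),g(0))$, take the test consumers $\tau_j(x)=-\gamma_jx$ on short intervals around $X(s_j)$. By Lemma 3, for all nearby $(\beta,\sigma)$, every sufficient family generates the payoff differences

$$
\sigma[\Phi(\gamma_j)-\Phi(\gamma_0)]-\beta(\gamma_j-\gamma_0).
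$$

With two test consumers, these fill an interval, so $\kappa(\mathcal M)=1$. With three, they fill an open subset of $\mathbb R^2$ unless the points $(\gamma_j,\Phi(\gamma_j))$ are collinear. Hence $\Phi$ is affine on $(g(1),g(0))$. It follows that $\varphi$ equals a constant $y$ wherever $g(1)<g<g(0)$. By monotonicity,

$$
g=g(1)\ \text{ on }\{\varphi>y\},\qquad g=g(0)\ \text{ on }\{\varphi<y\}. \tag{12}
$$

*Step 3: The rates are the support bounds.* I claim that $\varphi(1)>y$ implies $g(1)=\underline\xi$. Choose $s_0<1$ with $\varphi(s_0)>y$, and let $\psi(s)=(s-s_0)_+$. For $t\ge0$, let $(\varphi_t,g_t,y_t)$ be the objects constructed from $\zeta+t\psi$.

Projections are continuous in $L^2$ and (11) gives equicontinuity, so $g_t$ and $\varphi_t$ vary continuously with $t$ in the uniform norm. The number $y_t$ is also continuous, since it equals $\varphi_t(s)$ at any $s$ with $g_t(1)<g_t(s)<g_t(0)$.

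The set $T=\{t\ge0:g_t=g\}$ is closed and contains $0$. To see that it is relatively open, fix $t\in T$. For $t'$ near $t$, $\varphi_{t'}(s_0)>y_{t'}$. By (12), $g_{t'}$ equals a constant $\ell_{t'}$ on $[s_0,1]$.

Apply Lemma 3 to $X=x^*+\sigma(\varphi_{t'}-y_{t'})$, with $\sigma$ small and fixed and $x^*$ near $1/2$. Use three test consumers. Two have zero utility and are confined to single points $x_0<x_1$ slightly above $1/2$. The third has utility $-\gamma x$ on a short interval around $1/2$, where $\gamma\in(g(1),g(0))$. For $(t',x^*)$ near $(t,1/2)$, the payoff differences are

$$
\big(\ell_{t'}(x_1-x_0),\ \ (\ell_{t'}-\gamma)x^*-\ell_{t'}x_0\big).
$$

If the continuous function $t'\mapsto\ell_{t'}$ were not constant near $t$, these vectors would cover an open subset of $\mathbb R^2$. So it is constant, and $g_{t'}=g_t$ on the support of $\psi$. Adding the inequalities (10) for $t$ and $t'$ gives

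$$
\int(g_{t'}-g_t)^2\le(t'-t)\int\psi\,(g_t-g_{t'})=0.
$$

Thus $T$ is relatively open, and $T=[0,\infty)$.

Now (10) reads $\int(\tilde g-g)(\varphi+t\psi)\ge0$ for all $t\ge0$. Hence $\int\tilde g\psi\ge g(1)\int\psi$. Each $\tilde g\in\mathcal G$ is nonincreasing, so $\tilde g(s_0)\ge g(1)$. Letting $s_0\to1$ yields $\underline\xi\ge g(1)$, which proves the claim. The same argument with $\psi(s)=-(s_0-s)_+$ shows that $\varphi(0)<y$ implies $g(0)=\overline\xi$. Combining these facts with (12),

$$
g=\min\big\{\overline\xi,\max\{\underline\xi,\ y-\zeta\}\big\}. \tag{13}
$$

*Step 4: Nothing else is known.* Let $h$ be continuous and strictly decreasing, with mean $\mu$ and values in $(\underline\xi,\overline\xi)$. Apply (13) with $\zeta=-h$. Since $g$ has mean $\mu$, $y=0$, and so $h=g\in\mathcal N$.

Such functions $h$ are $L^1$-dense among the nonincreasing functions with mean $\mu$ and values in $[\underline\xi,\overline\xi]$, a class that contains $\mathcal G$. So (2) holds with $\mathcal G$ replaced by this whole class. By (1), $\mathcal M$ is equivalent to $\mathcal M_0(\underline\xi,\overline\xi)$. ∎

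### 3.3 Discussion of Main Results

Kang's positive-selection benchmark $\mathcal M_+$ consists of those $m\in\mathcal M_0$ that have nonnegative covariance with every bounded nondecreasing function. His negative-selection benchmark $\mathcal M_-$ reverses the sign. His proofs show that $\mathcal M_+$ is equivalent to $\{\mu\}$ and that $\mathcal M_-$ is equivalent to $\mathcal M_0$. By Theorem 1, a reduction of this kind must lie behind every finite-parameter instrument that is optimal in all economies.

Both theorems fail when $d=1$. Let $\mathcal M=\{m\}$, where $m$ equals $\xi_L$ below an interior cutoff type and $\xi_H>\xi_L$ above it. Consider the schedule $\max\{\xi_Lx,\ \xi_Hx-t\}$, with $t$ chosen to make the cutoff type indifferent between the two branches. It gives every type the quantity that maximizes $v+mx$, so one parameter suffices. Yet $B(q)>\mu\mathbf E[q]$ for strictly increasing $q$, so $\mathcal M$ is not selection-free.

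## 4 Extensions

This section computes the complexity of four further kinds of information, maintaining $d\ge2$. The proofs are in Appendix A.

### 4.1 Negative Selection with Bounded Support

Let $\mathcal M_-(\underline\xi,\overline\xi)=\mathcal M_-\cap\mathcal M_0(\underline\xi,\overline\xi)$. Kang shows that the two-tier subsidy is optimal under this information when $d=1$. For $d\ge2$, he obtains an asymptotic result as $\overline\xi\to\infty$.

**Proposition 1.** *Let $0\le\underline\xi<\mu<\overline\xi<\infty$ and $\alpha=(\mu-\underline\xi)/(\overline\xi-\underline\xi)$. Consider the condition*

$$
F(U\cap U')\ge F(U)F(U')\quad\text{for all upper sets }U,U'\text{ with }F(U)=1-\alpha. \tag{14}
$$

*(a) If (14) holds, then $\mathcal M_-(\underline\xi,\overline\xi)$ is equivalent to $\mathcal M_0(\underline\xi,\overline\xi)$, and a two-tier subsidy is optimal in every economy.*

*(b) If (14) fails, then $\mathcal M_-(\underline\xi,\overline\xi)$ has infinite complexity.*

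When (14) holds for every $\alpha$, $F$ is called *associated*. Independent coordinates are sufficient for this (Esary, Proschan, and Walkup, 1967). By contrast, the density $1-\varepsilon(2\theta_1-1)(2\theta_2-1)$ violates (14) for all $\varepsilon,\alpha\in(0,1)$: take $U=\{\theta_1\ge\alpha\}$ and $U'=\{\theta_2\ge\alpha\}$. An arbitrarily small negative correlation between two preference attributes can thus raise complexity from one to infinity.

### 4.2 Monotone Selection

Another way to define positive selection is to require that $m$ be nondecreasing. Kang notes that the uniform subsidy is then still optimal if $d=1$.

**Proposition 2.** *Let $\mathcal M$ consist of all nondecreasing $m\in\mathcal M_0$. Then $\kappa(\mathcal M)=0$ if $F$ is associated, and $\kappa(\mathcal M)=\infty$ otherwise.*

### 4.3 Estimated Selection

Suppose that the regulator has an estimate $\hat m$ and places weight $\varepsilon$ on it.

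**Proposition 3.** *Let $\mathcal M$ be selection-free, let $\hat m\in\mathcal M_0$ not be almost everywhere constant, and let $\varepsilon\in(0,1]$. Then $\{\varepsilon\hat m+(1-\varepsilon)m:m\in\mathcal M\}$ has infinite complexity.*

This applies to $\mathcal M_0$, $\mathcal M_+$, and $\mathcal M_-$. The case $\varepsilon=1$ shows that a Bayesian regulator has a sufficient finite-parameter family only when the conditional mean of the externality is constant.

### 4.4 Known Distribution

Finally, every finite complexity occurs, and selection-free information need not be simple.

**Proposition 4.** *Suppose that the regulator knows the marginal distribution of $\xi$ and nothing else. If this distribution has exactly $k+1$ support points, then complexity is $k$. If it is uniform on $[0,2\mu]$, then complexity is infinite.*

## 5 Conclusion

A worst-case objective does not by itself make regulation simple. With multidimensional types, a finite-parameter instrument can be optimal in every economy only if the regulator's information reduces to information about the marginal distribution of the externality. If one parameter is enough, then the optimum can be implemented by a uniform subsidy, a floor combined with a possibly zero uniform subsidy, or a two-tier subsidy.

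Two questions remain open. I have not classified the selection-free information of each finite complexity above one. The results also concern exact optimality, and they do not say how much welfare a simple instrument loses when complexity is infinite.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

For $\varepsilon>0$, let $w_\varepsilon(x,\theta)=w(x,\theta)+\varepsilon(q^*(\theta)-x)$. Extend it to $\mathbb R^{1+d}$ by truncating each argument to $[0,1]$. Let $\rho$ be a smooth probability density supported in $(0,1)^{1+d}$. For $\delta>0$, define

$$
\tilde w(x,\theta)=\int w_\varepsilon(x-\delta s,\theta+\delta t)\,\rho(s,t)\,\mathrm ds\,\mathrm dt+\delta(1-x+|\theta|).
$$

This function is smooth, with $\tilde w_x<0$ and $\tilde w_{\theta_i}>0$ for all $i$. Thus $\tilde v=\int_0^x\tilde w$ is an economy, for a sufficiently large $c$. Moreover, $\tilde w\ge w_\varepsilon$. Since monotone functions are continuous almost everywhere, $\tilde w\to w_\varepsilon$ almost everywhere as $\delta\to0$.

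Let $\tilde q$ be implemented by $\Gamma$ in the economy $\tilde v$. Adding the optimality inequalities for $\tilde q$ and $q^*$ gives

$$
\int_{q^*(\theta)}^{\tilde q(\theta)}(\tilde w-w_\varepsilon)\,\mathrm dx\ge\frac\varepsilon2\big(\tilde q(\theta)-q^*(\theta)\big)^2.
$$

Hence $\tilde q\ge q^*$, so $B(\tilde q)\ge B(q^*)$. Also, $\tilde q\to q^*$ in $L^2$ as $\delta\to0$. Choosing first $\varepsilon$ and then $\delta$ small proves the lemma. ∎

### A.2 Proof of Lemma 2

Since $B(\beta+\sigma q)=\mu\beta+\sigma B(q)$, pooling never hurts for any bounded nondecreasing function.

*Step 1: Finite partitions.* Let $C_1,\dots,C_n$ be the level sets of positive mass of a finite-valued nondecreasing function, in increasing order. Let $q=\sum_ix_i\mathbf 1_{C_i}$ with $x_1\le\dots\le x_n$. I claim that there is $m=\sum_ig_i\mathbf 1_{C_i}$, with mean $\mu$ and $g_1\ge\dots\ge g_n\ge0$, such that

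$$
\mathbf E[mq]=B(q),\qquad\mathbf E[mq']\ge B(q')\ \text{ whenever }q'\text{ is constant on each }C_i. \tag{15}
$$

Take a supergradient $(g_iF(C_i))_i$ of the concave function $x\mapsto B(\sum_ix_i\mathbf 1_{C_i})$ on $\mathbb R^n$. Homogeneity gives (15), monotonicity gives $g_i\ge0$, and adding constants gives $\mathbf E[m]=\mu$.

If the $x_i$ are distinct, let $\bar q$ pool $C_i$ and $C_{i+1}$. Then $0\le B(\bar q)-B(q)\le\mathbf E[m(\bar q-q)]$, and the last expression is a positive multiple of $g_i-g_{i+1}$. Ties among the $x_i$ are handled by taking limits, since the supergradients are bounded.

*Step 2: Rankings do not matter.* Let $p,p'$ be rankings. Let $\varphi$ be nondecreasing, $L$-Lipschitz, and constant on $[0,\eta]$, where $\eta>0$. Fix $n\ge6/\eta$.

For $s=-n,\dots,n$, put $z_s=\max\{p,\ p'+s/n\}$. Its distribution function $G_s$ is $2$-Lipschitz, so $p_s=G_s(z_s)$ is a ranking. These rankings run from $p_{-n}=p$ to $p_n=p'$. Since $0\le z_{s+1}-z_s\le1/n$, they satisfy $|p_{s+1}-p_s|\le2/n$. Let $q_s=\varphi(\lceil np_s\rceil/n)$.

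Fix $s<n$, and write $i=\lceil np_s\rceil$ and $j=\lceil np_{s+1}\rceil$. Both are uniform on $\{1,\dots,n\}$, and $|i-j|\le2$. Apply Step 1 to $q_s$ and the level sets of $(n+1)i+j$. This gives

$$
B(q_{s+1})-B(q_s)\le\sum_{k=1}^{n-1}\Big[\varphi\big(\tfrac{k+1}n\big)-\varphi\big(\tfrac kn\big)\Big]\,\mathbf E\big[m(\mathbf 1_{i\le k<j}-\mathbf 1_{j\le k<i})\big].
$$

The two events in the $k$th term have the same mass, at most $2/n$, and both lie in $\{k-1\le i\le k+2\}$. So the expectation is at most $2/n$ times the oscillation of $m$ on that set.

Only terms with $k+1>\eta n$ are nonzero. On the corresponding sets, $m\le2\mu/\eta$, because $m$ is nonincreasing along the partition and has mean $\mu$. By monotonicity again, their oscillations sum to at most $8\mu/\eta$. Hence

$$
B(q_{s+1})-B(q_s)\le\frac{16\mu L}{\eta n^2}.
$$

Sum over the $2n$ steps and let $n\to\infty$. Since $B$ is continuous in the uniform norm, $B(\varphi(p'))\le B(\varphi(p))$. Equality follows by symmetry.

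Every bounded nondecreasing $\varphi$ is an almost everywhere limit from above of uniformly bounded functions of this kind. Monotonicity and upper semicontinuity make $B$ continuous along such limits. Thus $\hat B(\varphi):=B(\varphi(p))$ does not depend on the ranking $p$.

*Step 3: Representation.* Let $\mathcal G$ be the set of bounded, nonnegative, nonincreasing $g$ with mean $\mu$ such that $\int g\psi\ge\hat B(\psi)$ for all bounded nondecreasing $\psi$.

Suppose that $\varphi$ is a nondecreasing step function on a dyadic grid. Step 1 gives a nonincreasing step function $g$ on that grid with $\int g\varphi=\hat B(\varphi)$. I claim that $g\in\mathcal G$. If $\psi$ has strictly increasing steps on a finer dyadic grid, pooling it over each interval of the original grid leaves $\int g\psi$ unchanged and does not lower $\hat B$. So (15) gives $\int g\psi\ge\hat B(\psi)$. Approximation from above extends this inequality to every bounded nondecreasing $\psi$.

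Finally, approximate any bounded nondecreasing $\varphi$ from above by dyadic step functions $\varphi_n$, with corresponding $g_n\in\mathcal G$. Then $\int g_n\varphi\le\hat B(\varphi_n)\to\hat B(\varphi)$, which proves (2). ∎

### A.3 Proof of Lemma 3

Let $p$ be the ranking by $|\theta|$. It is continuous and strictly increasing, and it maps onto $[0,1]$. With $\zeta=\varphi-g$, consider the economy

$$
v(x,\theta)=-\frac{\big(x-\beta-\sigma\zeta(p(\theta))\big)^2}{2\sigma}.
$$

Up to a function of $\theta$, $v(x,\theta)+g(p)x=-(x-X(p))^2/(2\sigma)$. By (1), $B(q)\le\int gq^\uparrow\le\mathbf E[g(p)q]$ for every $q\in\mathcal Q$, with equality at $X(p)$. So $X(p)$ is the unique maximizer of the regulator's objective over $\mathcal Q$.

Define a schedule on the range of $X$ by the formula in (a), and prohibit all other quantities. Because $g$ is nonincreasing, $X(s)$ maximizes this schedule minus $g(s)x$. The schedule therefore implements $X(p)$.

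It follows that every optimal schedule $S$ implements $X(p)$ almost everywhere. Choices are monotone in $p$ and $X$ is continuous, so every type with rank $s\in(0,1)$ chooses $X(s)$. Thus

$$
S(x)\le S(X(s))+g(s)\big(x-X(s)\big)+\frac{(x-X(s))^2}{2\sigma}\qquad\text{for all }x\in[0,1],\ s\in(0,1). \tag{16}
$$

Summing (16) in both directions over increasingly fine partitions proves (a).

For (b), part (a) shows that $X(s)$ maximizes $S(x)-\gamma x$ on $X((0,1))$. If $x\in J$ lies above that set, take $s'>s$ so close to $1$ that $g(s')+(x-X(s'))/(2\sigma)\le\gamma$. The bound on the length of $J$ makes this possible. By (16), $S(x)-\gamma x\le S(X(s'))-\gamma X(s')$. Points below the set are handled symmetrically. ∎

### A.4 Proofs of Propositions 1 and 2

Both proofs use the fact that the inequality in (14) always holds for at least one $U$.

**Lemma 4.** *For each $\alpha\in(0,1)$, there is an upper set $U_\alpha$ of mass $1-\alpha$ such that $F(U_\alpha\cap U')\ge F(U_\alpha)F(U')$ for every upper set $U'$.*

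*Proof.* Let $\mathcal H_\alpha$ be the set of measurable $h:\Theta\to[0,1]$ with $\mathbf E[h]=\alpha$ and $\mathbf E[h\mathbf 1_{U'}]\le\alpha F(U')$ for every upper set $U'$. It contains the constant $\alpha$ and is weakly compact in $L^2$. Choose $h\in\mathcal H_\alpha$ to minimize $\mathbf E[h|\theta|]$.

For $t\in(0,1)^d$, let $R_t^-$ and $R_t^+$ be the sets of types strictly below and strictly above $t$ in every coordinate. Either $h=1$ almost everywhere on $R_t^-$, or $h=0$ almost everywhere on $R_t^+$. Otherwise, some mass of $h\,\mathrm dF$ could be moved from $R_t^+$ to $R_t^-$. This would preserve the constraints and lower the objective.

Let $D$ be the union of the sets $R_t^-$, with $t$ rational, on which $h=1$ almost everywhere. Every interior type outside the closure of $D$ lies in $R_t^+$ for some rational $t$ outside that closure, and $h=0$ almost everywhere on this $R_t^+$. The set $D$ is a lower set, so its boundary is null. Hence $h=\mathbf 1_D$, and $U_\alpha=\Theta\setminus D$ has the required property. ∎

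*Proof of Proposition 1.* The members of $\mathcal M_-(\underline\xi,\overline\xi)$ are the functions $\underline\xi+(\overline\xi-\underline\xi)h$ with $h\in\mathcal H_\alpha$. Condition (14) says that $1-\mathbf 1_U\in\mathcal H_\alpha$ for every upper set $U$ of mass $1-\alpha$.

Against $q=q^\uparrow(p)$, a worst case in $\mathcal M_0(\underline\xi,\overline\xi)$ is given by $h=\mathbf 1_{p\le\alpha}$. Under (14), this $h$ belongs to $\mathcal H_\alpha$. The two sets are therefore equivalent, which proves (a).

For (b), let $U$ be an upper set of mass $1-\alpha$. Then

$$
B(\mathbf 1_U)=\underline\xi(1-\alpha)+(\overline\xi-\underline\xi)\min_{h\in\mathcal H_\alpha}\mathbf E[h\mathbf 1_U].
$$

The minimum is zero if and only if $1-\mathbf 1_U\in\mathcal H_\alpha$. It is thus zero for $U_\alpha$ and positive for any $U$ that violates (14). The two indicators have the same distribution but different worst-case benefits, so Theorem 1 gives infinite complexity. ∎

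*Proof of Proposition 2.* If $F$ is associated, integrating over upper level sets gives $\mathbf E[mq]\ge\mu\mathbf E[q]$ for all $m\in\mathcal M$ and $q\in\mathcal Q$. The constant $\mu$ attains this bound, so $\mathcal M$ is equivalent to $\{\mu\}$.

Conversely, suppose that $\kappa(\mathcal M)<\infty$. By Lemma 4 and the same integration, $B(\mathbf 1_{U_\alpha})=\mu(1-\alpha)$ for every $\alpha\in(0,1)$. Theorem 1 then gives $B(\mathbf 1_U)=\mu F(U)$ for every upper set $U$. Taking $m=\mu\mathbf 1_{U'}/F(U')$ for an upper set $U'$ of positive mass shows that $F(U\cap U')\ge F(U)F(U')$. ∎

### A.5 Proof of Proposition 3

The worst-case benefit under the new set is $\varepsilon\mathbf E[\hat mq]+(1-\varepsilon)B(q)$. Suppose that its complexity is finite. By Theorem 1, $\mathbf E[\hat mq]$ depends only on the distribution of $q\in\mathcal Q$. So there is a function $\chi$ with

$$
\mathbf E[(\hat m-\mu)\mathbf 1_U]=\chi(F(U))\qquad\text{for every upper set }U.
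$$

The sets $\{\theta_1\ge t\}$ show that $\chi$ is continuous, with $\chi(0)=\chi(1)=0$.

For $s\in(0,1)$, take $U=\{\theta_1\ge t_1\}$ and $U'=\{\theta_2\ge t_2\}$, each of mass $s$. Since $\mathbf 1_U+\mathbf 1_{U'}=\mathbf 1_{U\cup U'}+\mathbf 1_{U\cap U'}$,

$$
2\chi(s)=\chi(s+\delta)+\chi(s-\delta),\qquad\text{where }\delta=F(U\setminus U')>0.
$$

If $\chi$ were not identically zero, this would fail at the largest maximizer of $|\chi|$. Thus $\hat m\,\mathrm dF$ and $\mu\,\mathrm dF$ agree on all upper orthants. Hence $\hat m=\mu$ almost everywhere, a contradiction. ∎

### A.6 Proof of Proposition 4

Here (2) holds with $\mathcal G=\{g_0\}$. Suppose that $g_0$ takes the values $\xi_0>\dots>\xi_k$ and jumps at $\alpha_1<\dots<\alpha_k$. The case $k=0$ is immediate, so let $k\ge1$.

The formula of Rockafellar and Uryasev (2002) states that $\int_0^\alpha q^\uparrow=\max_{y\in[0,1]}\{\alpha y-\mathbf E[(y-q)_+]\}$. It gives $B(q)=\max_{y\in[0,1]^k}\mathbf E[S_y(q)]$, where

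$$
S_y(x)=\xi_kx+\sum_{i=1}^k(\xi_{i-1}-\xi_i)\big[\alpha_iy_i-(y_i-x)_+\big].
$$

As in Kang's argument for two tiers, the maximizations over $q$ and $y$ can be exchanged. Thus $S_y$ is optimal whenever $y$ maximizes $\mathbf E\max_x[v(x,\theta)+S_y(x)]$, and complexity is at most $k$.

For the lower bound, obtain $g$ from $g_0$ by interpolating linearly across a short interval centered at each jump. Then $\int g\psi\ge\int g_0\psi$ for nondecreasing $\psi$, with equality if $\psi$ is constant on each of these intervals. Given any $0<y_1<\dots<y_k<1$, let $\varphi$ rise continuously from $0$ to $1$, equal $y_i$ on the $i$th interval, and be strictly increasing elsewhere. Then $(\varphi,g)$ is a saddle pair.

By Lemma 3(a), every sufficient family contains a schedule that is piecewise linear on $(0,1)$, with slopes $\xi_0,\dots,\xi_k$ and kinks at the $y_i$. Take single-point test consumers at $x_0<y_1<x_1<\dots<y_k<x_k$ in $(0,1)$. Locally, $S(x_i)-S(x_{i-1})$ is a nonconstant affine function of $y_i$ alone. The payoff differences therefore fill an open subset of $\mathbb R^k$, and complexity is exactly $k$.

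In the uniform case, $(\varphi,g_0)$ is a saddle pair for every increasing bijection $\varphi$ of $[0,1]$. By Lemma 3(a), every continuous function that decreases strictly from $2\mu$ to $0$ is the marginal subsidy on $(0,1)$ of some schedule in every sufficient family. Any number of single-point test consumers at distinct interior quantities then yields a set of payoff differences with nonempty interior. Complexity is therefore infinite. ∎
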